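# Sharp Thresholds for Robust Correlation Clustering in the Node Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Node Features Model (NFM) of Majmudar and Vavasis builds a signed graph from Dirichlet feature vectors. They conjectured that no algorithm recovers its clusters exactly with non-vanishing probability. We prove that the conjecture holds if and only if the *third largest* Dirichlet parameter exceeds 1. When that parameter is below 1, a polynomial-time algorithm recovers every cluster with probability tending to 1, without knowing the number of clusters. More generally, we determine the optimal number of misclassified nodes, up to constant factors, for every Dirichlet parameter. The result allows an adversary to control $m$ nodes, rewrite a constant fraction of the edges at every other node, and perturb all remaining similarity scores. The same formula holds for the weighted mixed membership stochastic blockmodel. There the deciding parameter is the second largest if the unknown interaction matrix is diagonal, and the largest if it is arbitrary.

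## 1 Introduction

Given similarity scores $P_{ii'}\in(0,1)$ between $n$ objects, Correlation Clustering (Bansal et al. [2004]) looks for a partition that agrees with the signed weights $\log(P_{ii'}/(1-P_{ii'}))$. The number of parts is not given. Since the optimization problem is NP-hard, it is natural to ask when a planted partition can be recovered from a random instance. Majmudar and Vavasis [2021] ask this for their Node Features Model, in which the scores are inner products of random feature vectors. Their Conjecture 3.2 states that, for Dirichlet features, every algorithm achieves exact recovery with probability tending to 0. They therefore pursue the weaker goal of recovering the nodes with strong membership.

In this work, we answer the original question. Let the Dirichlet parameters be $\alpha_1\ge\dots\ge\alpha_k$, where $k\ge3$. The best possible performance is decided by $\alpha_3$.

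| Third largest parameter | Optimal number of misclassified nodes |
|---|---|
| $\alpha_3<1$ | $0$ with probability tending to 1 |
| $\alpha_3=1$ | $0$ with probability bounded away from 0 and 1 |
| $1<\alpha_3<2$ | order $n^{1-1/\alpha_3}$ |
| $\alpha_3=2$ | order $\sqrt{n/\log n}$ |
| $\alpha_3>2$ | order $\sqrt n$ |

Theorems 3.1 and 4.1 give matching upper and lower bounds for corrupted graphs as well. For example, the experiments of Majmudar and Vavasis use $\alpha=(0.3,0.3,0.3)$. In that setting exact recovery survives $n/160$ arbitrary edges at every node together with $o(n^{0.7})$ adversarial nodes, and the exponent $0.7$ is optimal.

The closest earlier result is that of Majmudar and Vavasis [2020], who estimate the features in a weighted version of the mixed membership stochastic blockmodel (MMSB) of Airoldi et al. [2008]. Their method looks for nodes near the vertices of the simplex. When all parameters equal $a$, its error bound has order $n^{-1/((k-1)a)}$. We use the facets instead, and obtain the optimal order, which is $n^{-1/a}$ for $a<2$.

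A second line of work estimates a simplex from points inside it. Anandkumar et al. [2012] and Anderson et al. [2013] use third moments, and Yurochkin et al. [2019] prove the rate $n^{-1/2}$ for symmetric Dirichlet samples. For uniform samples, Najafi et al. [2021] show that maximum likelihood attains the rate $1/n$ up to a logarithm, and Saberi et al. [2025] give lower bounds. Much of this literature concerns the dependence on $k$, which we do not study.

Our proofs borrow several ideas. The initial estimate adapts the spectral method of Anandkumar et al. [2012]. Jia et al. [2023] refine a moment estimate near the facets of a cube. Our linear program is a form of quantile regression (Koenker and Bassett [1978]), whose behavior near a boundary was studied by Smith [1994] and Chernozhukov [2005]. The rates $n^{-1/a}$ and $(n\log n)^{-1/2}$ are classical for uncorrupted location problems (Woodroofe [1972], Ibragimov and Has'minskii [1981]). Our adversary is in the spirit of the least favorable pairs of Huber [1965]. To our knowledge, the recovery thresholds and the optimal rates for corrupted graphs are new.

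**Notation:** We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, and $e_j$ for a standard basis vector. The vector $x_{-j}$ is $x$ without entry $j$, and $P(S,R)$ is the submatrix with rows $S$ and columns $R$. The smallest singular value is $\sigma_{\min}$. Limits are taken as $n\to\infty$ with $k$ and $\alpha$ fixed. We write $X_n=O_P(b_n)$ if for every $\gamma>0$ there is $C$ with $\limsup\Pr(\|X_n\|>Cb_n)\le\gamma$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants.

## 2 Problem Formulation

### 2.1 Node Features Model (NFM)

**Definition 2.1.** Let $k\ge3$, let $\alpha_1\ge\dots\ge\alpha_k>0$, and put $\alpha_0=\sum_j\alpha_j$. Draw the rows $\theta^1,\dots,\theta^n$ of $\Theta$ independently from the Dirichlet distribution $\mathrm{Dir}(\alpha)$. Let $P=\Theta\Theta^T$, and let $W_{ii'}=\log(P_{ii'}/(1-P_{ii'}))$ for $i\ne i'$. The *label* $\ell(\theta^i)$ is $j$ if $\theta^i_j>1/2$. If there is no such $j$, the label is $0$ and the node is *stray*.

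Observing $W$ is the same as observing the off-diagonal entries of $P$, so we work with $P$. The case $k=2$ is omitted because the signs of $W$ then reveal the clusters.

We use three standard facts. For a fixed $j$, write
$$u=\theta_j,\qquad v=\theta_{-j},\qquad \xi=\frac{u}{1-u},\qquad z=\frac{v}{1-u}.$$

- **(D1)** The variables $u\sim\mathrm{Beta}(\alpha_j,\alpha_0-\alpha_j)$ and $z\sim\mathrm{Dir}(\alpha_{-j})$ are independent.
- **(D2)** We have $\mathbb E[v\,\mathbf 1\{\xi<t\}]=F_\alpha(t)\,\alpha_{-j}/\alpha_0$, where $F_\alpha(t)$ is the probability that a $\mathrm{Beta}(\alpha_j,\alpha_0-\alpha_j+1)$ variable is below $t/(1+t)$.
- **(D3)** The mean of $\theta$ is $\pi=\alpha/\alpha_0$, and its second and third central moments are
$$\frac{\sum_j\pi_j(e_j-\pi)^{\otimes2}}{\alpha_0+1}\qquad\text{and}\qquad\frac{2\sum_j\pi_j(e_j-\pi)^{\otimes3}}{(\alpha_0+1)(\alpha_0+2)}.$$

### 2.2 Relation to the MMSB

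The weighted MMSB has $P=\Theta B\Theta^T$, where $B$ is symmetric and nonsingular with entries in $[0,1]$. We keep the same labels and distinguish three *types*:

- $s=1$: the matrix $B$ is unknown;
- $s=2$: the matrix $B$ is unknown and diagonal;
- $s=3$: $B=I$, which is the NFM.

The matrix $B$ may depend on $n$, provided it converges to a nonsingular limit $B^\circ$.

### 2.3 Nature of the Noise

**Definition 2.2.** An *$(m,\eta)$-adversary* sees $\Theta$ and $B$ and may randomize. It chooses a set $V_{bad}$ of at most $m$ nodes, and a set $E_{bad}$ containing at most $n/(10(k+1)^2)$ edges at each node. Nodes outside $V_{bad}$ are *honest*. The adversary outputs a symmetric $\tilde P\in[0,1]^{n\times n}$ such that $|\tilde P_{ii'}-P_{ii'}|\le\eta$ whenever $i\ne i'$ are honest and $ii'\notin E_{bad}$.

We assume throughout that $(m/n+\eta)\log n\to0$. Let $\mathrm{Err}$ be the number of honest nodes that an algorithm labels wrongly, minimized over permutations of the labels $1,\dots,k$. Our question is the following.

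> *Given $\tilde P$, how small can $\mathrm{Err}$ be, and can the optimum be reached efficiently when $k$ and $\alpha$ are unknown?*

The answer is $n(\delta(\alpha_s)+\eta)$ up to constant factors, where $M=m+1$ and
$$
\delta(a)=\begin{cases}
(M/n)^{1/a}, & a\le1,\\[2pt]
(M^{2-a}/n)^{1/a}+M/n, & 1<a<2,\\[2pt]
\big(n\log(2+n/M^2)\big)^{-1/2}+M/n, & a=2,\\[2pt]
n^{-1/2}+M/n, & a>2.
\end{cases}
$$
If $M^2\ge n$, then $\delta(a)\asymp M/n$ for every $a\ge1$. If $M^2\le n$, the first term in the second line equals $n^{-1/2}(M^2/n)^{1/a-1/2}$. It follows that
$$\delta(a')=O(\delta(a))\qquad\text{for }a'\le a.\tag{1}$$

## 3 `facet-LP` Recovery Algorithm

The algorithm receives $\tilde P$, the type $s$, and the bound $m$. It does not receive $k$, $\alpha$, $B$ or $\eta$, and its random choices are independent of its input. If a step is undefined, it returns an arbitrary answer. Its running time is polynomial in $n$, counting real arithmetic, eigendecompositions, and one-dimensional Beta integrals and quantiles as basic operations.

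**Algorithm 1: `facet-LP`**

1. Run `Embed` to obtain $k$, points $x^1,\dots,x^n\in\mathbb R^k$ and a matrix $G$. Put $\bar w=G^{-1}e$.
2. Run `Moments` to obtain $\hat A$ and $\hat\alpha$, indexed so that $\hat\alpha_1\ge\dots\ge\hat\alpha_k$. Let $y^i$ be $\hat A^{-1}x^i$ with entries clipped to $[-2,2]$.
3. For each $j$, let $\hat\beta_j=$ `Facet`$(j)$ and $p_j=\hat A^{-T}(1,-\hat\beta_j)$, where the $1$ occupies position $j$.
4. If $s\ge2$, use the inner product $p^TGp'$, and let $\Pi$ project onto the orthogonal complement of $p_s,\dots,p_k$.
   - If $s=2$, replace $p_1$ by $\Pi p_1$.
   - If $s=3$, take the unit vector $d$ in the range of $\Pi$ that is orthogonal to $\Pi\bar w$ and has positive inner product with $p_1-p_2$. Replace $p_1,p_2$ by $\Pi\bar w/2\pm d/\sqrt2$.
5. Multiply each $p_j$ by a scalar so that $\sum_jp_j=\bar w$. Output $\hat\theta^i_j=p_j^Tx^i$. Give node $i$ a label $j$ with $\hat\theta^i_j>1/2$, or the label $0$ if there is none.

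**Algorithm 2: `Embed`**

A *trial of size $q$* consists of two $q$-tuples $R,S$ of independent uniformly random nodes. Each majority or median below uses $\lceil\log^2n\rceil$ trials.

1. Take as $k$ the least $q\in[n]$ for which a majority of trials of size $q+1$ have $\sigma_{\min}(\tilde P(S,R))<1/\log n$.
2. For $i\le i'$, let $\hat P_{ii'}=\hat P_{i'i}$ be the median of $\tilde P(i,R)\tilde P(S,R)^{-1}\tilde P(S,i')$ over trials of size $k$, clipped to $[0,1]$. A trial with a singular matrix contributes $0$.
3. Draw a random $k$-tuple $U$ of nodes. Return $x^i=\hat P(U,i)$ and $G=\hat P(U,U)$.

**Algorithm 3: `Moments`**

1. Let $\mu$, $Q$ and $\mathcal T$ be the averages of $x^i$, of $x^i(x^i)^T$, and of $(Q^{-1/2}(x^i-\mu))^{\otimes3}$. Put $\nu=Q^{-1/2}\mu$ and $(\operatorname{tr}\mathcal T)_p=\sum_q\mathcal T_{pqq}$.
2. Define $\kappa>0$ and $\hat\alpha_0>0$ by
$$\kappa^2=\frac{\|\mathcal T\|_F^2-\|\operatorname{tr}\mathcal T\|^2}{(k-1)(k-2)},\qquad \kappa=\frac{2\sqrt{\hat\alpha_0+1}}{\hat\alpha_0+2}.$$
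3. Let $\zeta$ be $I-\nu\nu^T$ times a standard Gaussian vector. Find unit eigenvectors $o_1,\dots,o_k$ of $\mathcal T(\zeta,\cdot,\cdot)/\kappa+\nu\zeta^T+\zeta\nu^T$, signed so that $\nu^To_j>0$.
4. Return $\hat\alpha_j=\hat\alpha_0(\nu^To_j)^2$ and the matrix $\hat A$ with columns $\mu+\sqrt{\hat\alpha_0+1}\,Q^{1/2}\big(o_j/(\nu^To_j)-\nu\big)$.

**Algorithm 4: `Facet`$(j)$**

Write $\tilde u_i=y^i_j$ and $\tilde v^i=y^i_{-j}$.

1. If $\hat\alpha_j>2+1/\log n$, return $0$.
2. If $|\hat\alpha_j-2|\le1/\log n$, put $t=\min\{1,(M^2/n)^{1/4}\}$, $\Lambda=1+\log(1/t)$ and $\hat J=\mathrm{Diag}(\hat\alpha_{-j})+\hat\alpha_{-j}\hat\alpha_{-j}^T$. Compute
$$(\Lambda\hat J)^{-1}\left(\mathbb E_{\hat\alpha}\Big[\frac{v}{u+t}\Big]-\frac1n\sum_i\frac{\tilde v^i}{\max\{\tilde u_i+t,\,t/2\}}\right).$$
Return this vector if its norm is at most $t$, and return $0$ otherwise.
3. In the remaining case, put $r=M$ if $\hat\alpha_j\le1+1/\log n$, and $r=M^2$ otherwise. Let
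$$g=\frac{8r\,\hat\alpha_{-j}}{\hat\alpha_k},\qquad \hat\tau=\frac{8r\,e^T\hat\alpha}{n\hat\alpha_k}.$$
If $\hat\tau>1/2$, return $0$. Otherwise return $\hat b-\hat te$, where $\hat t=F_{\hat\alpha}^{-1}(\hat\tau)$ and $\hat b$ solves the linear program
$$\min_{b\in\mathbb R^{k-1}}\ \sum_i\max\{b^T\tilde v^i-\tilde u_i,\,0\}-g^Tb.\tag{P-F}$$

### 3.1 Warmup

We first explain the threshold informally. The scores determine the features up to a linear map, so the task is to find the simplex around a cloud of points. The point closest to the facet $\theta_j=0$ lies at distance about $n^{-1/\alpha_j}$ from it. The point closest to a cluster boundary $\theta_j=1/2$ lies at distance about $1/n$. A facet can therefore be located accurately enough for exact recovery when $\alpha_j<1$.

If $B$ is arbitrary, all $k$ facets are needed. If $B$ is diagonal, orthogonality determines one facet from the others. If $B=I$, any two facets are determined by the rest. Thus the $s-1$ hardest facets can be ignored, and $\alpha_s$ decides the outcome.

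### 3.2 Theoretical Guarantees

**Theorem 3.1.** *For each type $s$ and every sequence of $(m,\eta)$-adversaries, `facet-LP` finds $k$ with probability tending to 1. Up to the order of the clusters,*
$$\max_{i\notin V_{bad}}\|\hat\theta^i-\theta^i\|=O_P\big(\delta(\alpha_s)+\eta\big)\qquad\text{and}\qquad \mathrm{Err}=O_P\big(n(\delta(\alpha_s)+\eta)\big).$$
*In particular, if $n(\delta(\alpha_s)+\eta)\to0$, then $\Pr(\mathrm{Err}=0)\to1$.*

### 3.3 Proofs

Put $\varepsilon=n^{-1/2}+M/n+\eta$, so that $\varepsilon\log n\to0$. Each proof uses finitely many $O_P$ bounds. We fix a small failure probability, work on the event where these bounds hold, and write $O(\cdot)$. Constants may depend on that probability and on $k,\alpha,B^\circ$. We pass to subsequences freely, since an $O_P$ bound holds if every subsequence has a further subsequence on which it holds.

**Lemma 3.2.** *With probability tending to 1, `Embed` finds $k$. The matrix $A=\Theta(U,:)B$ satisfies $\|A^{-1}\|=O_P(1)$. Uniformly over honest $i$,*
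$$x^i=A\theta^i+O_P(\eta),\qquad G=AB^{-1}A^T+O_P(\eta).$$

*Proof.* Let $q\le k$. The determinant of $XB^\circ Y^T$ is a nonzero polynomial in $X,Y\in\mathbb R^{q\times k}$, homogeneous in each row. It is therefore almost surely nonzero when the rows are independent Dirichlet vectors. By the law of large numbers for $U$-statistics, there is $c>0$ such that, with probability tending to 1, at least $90\%$ of the possible trials of each size $q\le k$ satisfy $\sigma_{\min}(P(S,R))\ge c$. Condition on such an input.

A trial of size at most $k+1$ in step 1 reads at most $(k+1)^2$ entries. The same is true of a trial in step 2, where we take $i,i'$ honest. With probability at least $0.9-o(1)$, all these entries are off-diagonal, join honest nodes and avoid $E_{bad}$. They are then accurate to $\eta$.

For size $k+1$ this gives $\sigma_{\min}(\tilde P(S,R))\le(k+1)\eta<1/\log n$, because $P$ has rank at most $k$. For sizes at most $k$, with probability at least $0.8-o(1)$ the entries are accurate and $\sigma_{\min}(\tilde P(S,R))\ge c/2$. In step 2, such a trial returns $P_{ii'}+O(\eta)$ by the skeleton identity
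$$P_{ii'}=P(i,R)P(S,R)^{-1}P(S,i'),\tag{2}$$
which also holds for $i=i'$. By Hoeffding's inequality, each majority or median fails with probability $\exp(-\Omega(\log^2n))$. A union bound shows that $k$ is found and that $\hat P_{ii'}=P_{ii'}+O(\eta)$ for all honest $i,i'$.

Finally, $U$ consists of distinct honest nodes with probability tending to 1. A square matrix with independent Dirichlet rows is almost surely nonsingular, so $\|A^{-1}\|=O_P(1)$. Since $P(U,i)=A\theta^i$ and $P(U,U)=AB^{-1}A^T$, the lemma follows. ∎

**Lemma 3.3.** *Up to the order of the clusters, $\|\hat A-A\|+\|\hat\alpha-\alpha\|=O_P(\varepsilon)$.*

*Proof.* First run `Moments` on the exact moments of $A\theta$. The covariance $Q-\mu\mu^T$ is singular, so $I-\nu\nu^T$ is singular and $\|\nu\|=1$. Put $\psi_j=Q^{-1/2}(Ae_j-\mu)/\sqrt{\alpha_0+1}$ and $\kappa_0=2\sqrt{\alpha_0+1}/(\alpha_0+2)$. By (D3),
$$\sum_j\pi_j\psi_j=0,\qquad \sum_j\pi_j\psi_j\psi_j^T=I-\nu\nu^T,\qquad \mathcal T=\kappa_0\sum_j\pi_j\psi_j^{\otimes3}.$$
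Hence $\psi_j\perp\nu$, and the $k$ vectors $o_j=\sqrt{\pi_j}(\nu+\psi_j)$ satisfy $\sum_jo_jo_j^T=I$. They are therefore orthonormal, which gives $\psi_j^T\psi_l=\mathbf 1\{j=l\}/\pi_j-1$. Consequently
$$\|\mathcal T\|_F^2=\kappa_0^2\Big(\sum_j\frac1{\pi_j}-3k+2\Big),\qquad \|\operatorname{tr}\mathcal T\|^2=\kappa_0^2\Big(\sum_j\frac1{\pi_j}-k^2\Big).$$
Thus $\kappa=\kappa_0$. The derivative of $\kappa_0$ in $\alpha_0$ is negative for $\alpha_0>0$, so step 2 recovers $\alpha_0$.

The matrix in step 3 equals $\sum_j(\zeta^T\psi_j)o_jo_j^T$. The difference of its $j$th and $l$th eigenvalues is a centered Gaussian with variance $1/\pi_j+1/\pi_l$. The reciprocal of the smallest gap is therefore $O_P(1)$, and steps 3 and 4 return $A$ and $\alpha$.

Every step is Lipschitz near the exact moments, with Lipschitz constant and reciprocal radius $O_P(1)$. By Lemma 3.2 and $x^i\in[0,1]^k$, the empirical moments of order at most three are within $O_P(\varepsilon)$ of the exact ones. ∎

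With probability tending to 1, sorting by $\hat\alpha$ agrees with sorting by $\alpha$ except among equal parameters, which we relabel. For honest $i$ we now have
$$y^i=(I+\Gamma)\theta^i+O(\eta),\qquad I+\Gamma=\hat A^{-1}A,\qquad\|\Gamma\|=O(\varepsilon).$$
Define $\beta_j$ and $\lambda_j$ by $(I+\Gamma)^T(1,-\beta_j)=\lambda_je_j$. Then $\beta_j=O(\varepsilon)$ and $\lambda_j=1+O(\varepsilon)$. Dropping the index $j$, we have for bounded $b$ and honest $i$
$$\tilde u_i-b^T\tilde v^i=\lambda u_i-(b-\beta)^Tv^i+O(\varepsilon\|b-\beta\|+\eta).\tag{3}$$
So $\beta_j$ describes facet $j$ in the estimated coordinates.

**Lemma 3.4.** *For each $j$, $\|\hat\beta_j-\beta_j\|=O_P(\delta(\alpha_j)+\eta)$.*

*Proof.* Write $a=\alpha_j$. Since $\varepsilon\log n\to0$, the tests in `Facet` correctly distinguish the cases $a>2$, $a=2$, $1<a<2$ and $a\le1$. If $a>2$, the bound $\beta=O(\varepsilon)$ is the claim.

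**The case $a=2$.** Here $n^{-1/2}+M/n=o(t)$. If $t=O(\eta)$, the error is at most $t+O(\varepsilon)=O(\eta)$. We may therefore assume that $\eta=o(t)$, so $\varepsilon=o(t)$.

Put $q_i=u_i+t$. For honest $i$, (3) gives $\tilde u_i=u_i+\beta^Tv^i+O(\varepsilon u_i+\varepsilon^2+\eta)$, and also $\tilde v^i=v^i+O(\varepsilon)$. Hence $\tilde u_i+t>t/2$ and
$$\frac{\tilde v^i}{\tilde u_i+t}=\frac{v^i}{q_i}-\frac{v^i(v^i)^T}{q_i^2}\beta+O\Big(\frac{\varepsilon}{q_i}+\frac{\eta}{q_i^2}+\frac{\varepsilon^2}{q_i^3}\Big).\tag{4}$$
The means of $q_i^{-1},q_i^{-2},q_i^{-3},q_i^{-4}$ are $O(1),O(\Lambda),O(1/t),O(1/t^2)$ respectively. With $J=\mathrm{Diag}(\alpha_{-j})+\alpha_{-j}\alpha_{-j}^T$, (D1) gives
$$\mathbb E\frac{vv^T}{(u+t)^2}=J\int_0^1\frac{u(1-u)^{\alpha_0-1}}{(u+t)^2}\,du=\Lambda J+O(1).$$
The corresponding sample average differs from this by $O(1/(t\sqrt n))=O(1)$. The average of $v^i/q_i$ differs from its mean by $O(\sqrt{\Lambda/n})$. Bad nodes contribute $O(m/(nt))=O(\varepsilon)$ to the average of each term. Replacing $\alpha$ by $\hat\alpha$ changes $\mathbb E[v/(u+t)]$ by $O(\varepsilon)$, because $(1+|\log\theta_l|)/u$ has bounded mean for parameters near $\alpha$.

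Averaging (4) now shows that the expression in parentheses in step 2 equals
$$\Lambda J\beta+O\big(\sqrt{\Lambda/n}+\varepsilon+\Lambda\eta\big).$$
The computed vector is thus $\beta+O((n\Lambda)^{-1/2}+\varepsilon/\Lambda+\eta)$. Its norm is $o(t)$, so it is returned. Since $\Lambda\asymp\log(2+n/M^2)$, the claim follows.

**The case $a<2$.** If $\hat\tau>1/2$, then $r=M^2$ and $\sqrt n=O(M)$. In that case $\beta=O(M/n+\eta)$ and we are done.

Otherwise let $\tau,t$ be the deterministic values of $\hat\tau,\hat t$ computed from $\alpha$. We have $\tau\le0.6$ and $t\asymp(r/n)^{1/a}$. The function $F_\alpha(t)/t^{\alpha_j}$ is positive and continuously differentiable in $(\alpha,t)$ for $t\ge0$. Also, $d\log F_\alpha/d\log t$ is bounded away from zero for bounded $t$. Therefore
$$|\hat t-t|=O\big(t\varepsilon\log(2+1/t)\big).\tag{5}$$

Given a center $b_0$ and a radius $h$, define for $\|d\|_1=1$
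$$D(d)=\sum_i(d^T\tilde v^i)\chi_i-g^Td,\qquad \chi_i=\mathbf 1\{\tilde u_i<(b_0+hd)^T\tilde v^i\}.$$
This is the inner product of $d$ with a subgradient of the objective of (P-F) at $b_0+hd$. If $D(d)>0$ for all such $d$, then by convexity (P-F) has a solution and every solution is within $h$ of $b_0$. Bad nodes contribute at least $-2m$ to $D(d)$. After passing to a subsequence, one of the following two regimes holds. In both, $K$ is a large constant chosen last, and the other constants do not depend on it.

*Regime 1: $r=M$, or $M$ is bounded, or $t=O(\eta)$.* Here $t\to0$, $t=O(\delta(a)+\eta)$, and $\hat t=O(t)$ by (5). It suffices to show that $\hat b=\beta+O(t+\eta)$.

Take $b_0=\beta-C_1\eta e$ and $h=K(t+\eta)$. By (3), the residual $Y_i=\tilde u_i-b_0^T\tilde v^i$ of an honest node is
$$Y_i=\lambda u_i+C_1\eta(1-u_i+o(1))+O(\eta).$$
For a large enough constant $C_1$, this gives $0\le Y_i\le2u_i+3C_1\eta$. Since $\chi_i=1$ means $Y_i<h\,d^T\tilde v^i$, every honest term of $D(d)$ is nonnegative.

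If $g^Td\le-2r$, then $D(d)\ge2r-2m>0$. Suppose instead that $g^Td>-2r$. The entries of $g$ lie in $[8r,Cr]$, so the positive entries of $d$ sum to at least $6/(C+8)$. Thus $d_l\ge c_1$ for some $l$ and a constant $c_1\in(0,1)$. Consider the nodes with
$$u_i\le c_1h/8,\qquad v^i_l\ge1-c_1/4.$$
By (D1) and Chebyshev's inequality, there are at least $cK^ar$ such nodes for every $l$, except with probability $O(K^{-a})$. For large $K$, each honest one satisfies $d^T\tilde v^i\ge c_1/3$ and $Y_i<c_1h/3$. Hence
$$D(d)\ge\frac{c_1}{3}(cK^ar-m)-2m-Cr>0.$$

*Regime 2: $r=M^2$, $M\to\infty$ and $\eta=o(t)$.* Here $M=O(\sqrt n)$, so $\varepsilon=O(n^{-1/2}+\eta)$. Also $n^{-1/2}\asymp\sqrt\tau/M$, so (5) gives $\hat t-t=O(t/M+\eta)$. As $t/M=O(\delta(a))$, it suffices to prove $D(d)>0$ for
$$b_0=\beta+te,\qquad h=K(t/M+\eta)=o(t).$$
Put $N=rh/t=K(M+r\eta/t)$, which tends to infinity. The density of $\xi$ on $[t/2,2t]$ has order $r/(nt)$. An interval there with length of order $h$ therefore contains order $N$ of the $\xi_i$, with probability tending to 1.

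By (3), for honest $i$,
$$\tilde u_i-(b_0+hd)^T\tilde v^i=(1-u_i)(\lambda\xi_i-t-h\,d^Tz^i)+O(h/K).$$
This is positive if $\xi_i>2t+1$, and otherwise $1-u_i$ is bounded away from zero. Moreover $(\lambda-1)t=O(h/K)$. Thus there is $\rho=O(1/K)$ such that
$$\chi_i=1\ \text{ if }\ \xi_i<t+h(d^Tz^i-\rho),\qquad \chi_i=0\ \text{ if }\ \xi_i>t+h(d^Tz^i+\rho).\tag{6}$$
By (D2), the sum $\sum_{i\in[n]}v^i\mathbf 1\{\xi_i<t\}$ has mean $g+O(\varepsilon r)$, and its variance is $O(r)$. Only $O(r)$ nodes have $\xi_i<2t$, so replacing $\tilde v^i$ by $v^i$ in the honest terms of $D(d)$ costs $O(\varepsilon r)$. Since $\sqrt r+m+\varepsilon r=O(N/K)$, we obtain, uniformly in $d$,
$$D(d)=\sum_{i\notin V_{bad}}(d^Tv^i)\big(\chi_i-\mathbf 1\{\xi_i<t\}\big)+O(N/K).$$

By (6), the terms with $|d^Tz^i|>\rho$ are nonnegative. The other terms have size at most $\rho$ and vanish unless $|\xi_i-t|\le h$, so their total is $O(N/K)$.

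Now choose $l$ with $|d_l|\ge1/k$. If $z^i_l\ge1-1/(4k)$, then $d^Tz^i$ has the sign of $d_l$ and size at least $3/(4k)$. Suppose also that $\xi_i$ lies between $t$ and $t+\operatorname{sign}(d_l)h/(2k)$. For large $K$, (6) shows that such an honest node contributes at least a positive constant. There are only $2(k-1)$ sets of nodes of this form, and by (D1) each has size of order $N$. Hence $D(d)\ge cN-O(N/K)>0$ for all $d$. ∎

*Proof of Theorem 3.1.* Put $w_j=A^{-T}e_j$, so that $\theta_j=w_j^TA\theta$, and write $\delta=\delta(\alpha_s)$. The definition of $\beta_j$ gives $\hat A^{-T}(1,-\beta_j)=\lambda_jw_j$. By Lemma 3.4 and (1), step 3 of `facet-LP` produces
$$p_j=\lambda_jw_j+O(\delta+\eta)\quad(j\ge s),\qquad p_j=w_j+o(1)\quad(j<s).$$
Let $G_0=AB^{-1}A^T$. Then $w_j^TG_0w_l=(B^{-1})_{jl}$. Also $G_0^{-1}e=\sum_jw_j$, because $AB^{-1}e=\Theta(U,:)e=e$.

Suppose first that $G=G_0$ and that $p_j=\lambda_jw_j$ for $j\ge s$. If $s=2$, the $w_j$ are $G_0$-orthogonal, so $\Pi p_1=(1+o(1))w_1$. If $s=3$, they are $G_0$-orthonormal, so $\Pi\bar w=w_1+w_2$ and $d=(w_1-w_2)/\sqrt2$. For every type, each $p_j$ is a multiple of $w_j$ after step 4, and step 5 returns exactly $w_j$.

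Steps 4 and 5 are Lipschitz near these inputs, because $A$, $B$ and their inverses are bounded. The actual output is therefore $w_j+O(\delta+\eta)$, and Lemma 3.2 gives the bound on $\hat\theta^i$.

A mislabeled honest node has $|\theta^i_j-1/2|=O(\delta+\eta)$ for some $j$. Beta densities are bounded near $1/2$, so the expected number of nodes with this property is $O(n(\delta+\eta))$. Markov's inequality completes the proof. ∎

## 4 Information-Theoretic Limits

### 4.1 Lower Bounds and Thresholds

In this section $a=\alpha_s$ and $\delta=\delta(a)$. Algorithms may know $k,\alpha,m,\eta$ and may take unlimited time.

**Theorem 4.1.** *Fix $\gamma>0$ and a matrix $B^\circ$ of type $s$, with entries below 1 if $s=2$. There is $c_0>0$ such that, for every algorithm, each of the following holds for some matrices $B\to B^\circ$ of type $s$ and some $(m,\eta)$-adversaries with $E_{bad}=\emptyset$.*

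1. *If $n(\delta+\eta)\to\infty$, then $\liminf\Pr\big(\mathrm{Err}\ge c_0n(\delta+\eta)\big)\ge1-\gamma$.*
2. *If $n(\delta+\eta)\asymp1$, then $\liminf\Pr(\mathrm{Err}\ge1)>0$.*
3. *With probability at least $1-\gamma-o(1)$, $\max_{i\notin V_{bad}}\|\hat\theta^i-\theta^i\|\ge c_0\delta$ for every order of the clusters.*

When $s=3$ and $m=\eta=0$, neither the matrix nor the adversary has any freedom. The theorem is then a statement about the NFM itself.

**Corollary 4.2.** *Exact recovery with probability tending to 1, for all matrices of type $s$ and all $(m,\eta)$-adversaries, is possible if and only if*
$$\alpha_s<1,\qquad m=o(n^{1-\alpha_s}),\qquad \eta=o(1/n).$$
*In the uncorrupted NFM, the optimal probability of exact recovery tends to 1 if $\alpha_3<1$, is bounded away from 0 and 1 for large $n$ if $\alpha_3=1$, and tends to 0 if $\alpha_3>1$. Hence Conjecture 3.2 of Majmudar and Vavasis [2021] holds exactly when $\alpha_3>1$.*

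In the simplest critical case, the limit can be computed.

**Theorem 4.3.** *In the uncorrupted NFM with $\alpha=(1,1,1)$, the optimal probability of exact recovery converges to $2\log(3/2)\approx0.811$.*

### 4.2 Proofs

*Proof of Theorem 4.1.* For parts 1 and 2 it suffices to treat $\eta$ and $\delta$ separately and to use the larger one for each $n$.

**The term $\eta$.** Take $B=B^\circ$. The adversary moves each feature with $|\theta^i_1-1/2|\le\eta/4$ along its line to $e_1$, in whichever direction is needed, until $\theta^i_1=1/2$. It reports the resulting scores, which change by at most $\eta$.

The number $N$ of moved nodes is binomial with mean of order $n\eta$. Condition on the set of moved nodes and on the new features. By (D1), the moved nodes belong to cluster 1 independently, each with probability $1/2+o(1)$. For each permutation of the labels, the number of errors therefore stochastically dominates a $\mathrm{Binomial}(N,1/3)$ variable. A union bound over the $k!$ permutations proves part 1. It also bounds the conditional probability of exact recovery by $k!(2/3)^N$, which proves part 2.

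For the term $\delta$, we construct several models that produce nearly the same data but different labels.

**Step 1: moving $s$ facets.** For small $h\ge0$, define $T_h$ as follows.

- If $s=1$, let $T_h=I+h(e_1-e_2)e_2^T$.
- If $s=2$, let $T_h=I+(e_2-e_1)(he_1+h'e_2)^T$, where $h'=B^\circ_{22}h/(B^\circ_{11}(1-h)-B^\circ_{22}h)$.
- If $s=3$, let $T_h=\exp(hZ)$, where $Zx=(x_2-x_3,\,x_3-x_1,\,x_1-x_2,\,0,\dots,0)$.

In each case $T_h^TB^\circ T_h$ has type $s$. For $s=1$ this holds because $T_h$ is column stochastic, for $s=2$ by the choice of $h'$, and for $s=3$ because $T_h$ is orthogonal. Also $e^TT_h=e^T$, and row $j$ of $T_h$ is a multiple of $e_j^T$ for $j>s$. Finally, in each case $T_h=I+hZ+O(h^2)$ for a matrix $Z$, and the simplex has an interior point $x^*$ with $x^*_2=1/2$ and $(Zx^*)_2\ne0$.

Fix an integer $L\ge2$, and let $h\to0$ be chosen below. For $0\le l<L$, *model $l$* has interaction matrix $T_{lh}^TB^\circ T_{lh}$. Its scores are $(x^i)^TB^\circ x^{i'}$, where $x^i=T_{lh}\theta^i$. The scores are thus the same function of the points $x^i$ in every model. The labels in model $l$ are $\ell_l(x^i)$, where $\ell_l(x)=\ell(T_{lh}^{-1}x)$.

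Let $p_l$ be the density of $x^i$ on the hyperplane $e^Tx=1$, and put $\omega(x)=\min_{j\le s}x_j$. Below, $C$ may depend on $L$, and probabilities and expectations involving $\omega$ refer to $p_0$. Since $\alpha_j\ge a$ for $j\le s$,
$$\Pr(\omega\le y)\le Cy^a.\tag{7}$$
The map $T_{lh}^{-1}$ changes coordinate $j$ by $O(h)$ if $j\le s$, and by a factor $1+O(h)$ if $j>s$. For a large constant $C_1$, the product form of the Dirichlet density therefore gives
$$p_l(x)=p_0(x)\big(1+O(hH(x))\big)\ \text{ on }\{\omega\ge C_1h\},\qquad H(x)=1+\sum_{j\le s}\frac{|\alpha_j-1|}{x_j}.\tag{8}$$
Each $p_l$ gives mass $O(h^a)$ to $\{\omega<C_1h\}$.

**Step 2: the adversary.** Given $t\ge C_1h$, let $f_l=\min_{l'}p_{l'}$ on $\{\omega<t\}$, and let $f_l=p_l$ elsewhere. Put $\rho_l=1-\int f_l$ and $q_l=f_l/(1-\rho_l)$. By (8),
$$\rho_l\le Ch^a+Ch\,\mathbb E[H;\ C_1h\le\omega<t].\tag{9}$$
In model $l$, the adversary keeps $x^i$ with probability $f_l(x^i)/p_l(x^i)$. Otherwise it puts $i$ in $V_{bad}$ and replaces $x^i$ by a fresh sample from $q_l$. It reports the scores of the resulting points.

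These points are independent with law $q_l$. The set $V_{bad}$ is independent of them, and contains each node independently with probability $\rho_l$. If $|V_{bad}|>m$, the adversary instead leaves the graph unchanged. This has probability at most $n\rho_l/M$.

**Step 3: choosing $h$ and $t$.** Let $c>0$ be small. The constants $C$ below do not depend on $c$. We give two choices for which
$$\rho_l\le CcM/n\qquad\text{and}\qquad \mathrm{TV}(q_l^{\otimes n},q_0^{\otimes n})\le Cc.\tag{10}$$

*Choice I.* Take $t=\infty$ and $h=(cM/n)^{1/\min(a,1)}$. All the $q_l$ are then equal. We have $\mathbb E[H;\omega\ge C_1h]\le C(1+h^{a-1})$, since a term of $H$ with $\alpha_j=1$ vanishes. So (9) gives (10).

*Choice II.* Suppose that $a>1$ and $M^2\le n$. Take $t=(M^2/n)^{1/a}$. Let $\mathcal I$ equal $t^{a-2}$, $1+\log(1/t)$ or $1$ according as $a<2$, $a=2$ or $a>2$, and take $h=c/\sqrt{n\mathcal I}$. Since $\mathcal I\ge t^{a-2}$, we have $h\le ct/M$. In particular $t\ge C_1h$ for small $c$. From $H\le C/\omega$ and (7),
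$$\mathbb E[H;\omega<t]\le Ct^{a-1},\qquad \mathbb E[H^2;\omega\ge t]\le C\mathcal I.$$
The first bound and (9) give $\rho_l\le Cht^{a-1}\le CcM/n$. The second bound and (8) give
$$\int\big(\sqrt{f_l}-\sqrt{f_0}\big)^2\le Ch^2\mathcal I=Cc^2/n.$$
Normalizing to $q_l$ and $q_0$ changes this bound by a constant factor. Squared Hellinger distance is subadditive over products, so (10) follows.

Use whichever available choice gives the larger $h$. Then $h\asymp\delta$.

**Step 4: the labels differ.** Near $x^*$, the density $q_0$ is bounded below. There, the boundaries $\{(T_{lh}^{-1}x)_2=1/2\}$ for distinct $l$ are at distances of order $h$ from each other. Hence $q_0(\ell_l\ne\ell_{l'})\ge c'h$ for $l\ne l'$, with a constant $c'>0$. If a nontrivial permutation is applied to one of the two labelings, they disagree with probability bounded away from zero.

Suppose that $n\delta\to\infty$. Under $q_0^{\otimes n}$, with probability tending to 1, any two of the $L$ labelings differ on at least $c'nh/2$ nodes under every permutation. The output can then be at distance less than $c'nh/4$ from at most one of them. So for some $l$, the output is this close to $\ell_l$ with probability at most $1/L+o(1)$. By (10), this probability is at most $1/L+Cc+o(1)$ under $q_l^{\otimes n}$.

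The set $V_{bad}$ is independent of the points, and $\rho_l\to0$. By Markov's inequality, with probability tending to 1 it contains at most half of the mislabeled nodes, for every permutation. In model $l$ we conclude that
$$\Pr(\mathrm{Err}\ge c'nh/8)\ge1-1/L-2Cc-o(1).$$
Choosing $L$ large and then $c$ small proves part 1.

Part 3 follows in the same way. Under every permutation, the features $T_{lh}^{-1}x^i$ of two distinct models differ by at least a constant times $h$ on a constant fraction of the nodes. An estimate can thus be accurate on nearly all nodes in at most one model, and $m=o(n)$.

Finally, suppose that $n\delta\asymp1$. Then $a\le1$, and we use Choice I with $L=2$, so that $q_0=q_1$. With probability bounded away from zero, the two labelings differ under every permutation. For one of the two models, the output is therefore wrong under every permutation with probability bounded away from zero. Given this event, fix one mislabeled node for each permutation. With conditional probability at least $1-Cc-o(1)$, these nodes are honest and $|V_{bad}|\le m$. This proves part 2. ∎

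*Proof of Corollary 4.2.* We have $n\delta\to0$ exactly when $a<1$ and $m=o(n^{1-a})$, and we have $n\delta\to\infty$ when $a>1$. Theorems 3.1 and 4.1, applied along subsequences, give every claim except the positive success probability at $\alpha_3=1$.

In that case, sort the nodes in increasing order of $\min_j|\hat\theta^i_j-1/2|$. By Theorem 3.1 and Markov's inequality, there are integers $K,K'$ such that the following holds with probability at least $1/2$. All features are estimated to within $K/n$, and at most $K'$ nodes have a coordinate within $2K/n$ of $1/2$. Every mislabeled node is then among the first $K'$.

Draw $N\ge1$ with $\Pr(N=l)=2^{-l}$, and relabel the first $N$ nodes uniformly at random. This algorithm succeeds with probability at least $\frac12(2k+2)^{-K'}$. ∎

*Proof of Theorem 4.3.* Regard the simplex as an equilateral triangle, centered at the origin and scaled to have side 1. By (2), for $n\ge7$ the matrix $W$ almost surely determines all inner products, and hence the points up to an orthogonal map. Observing $W$ is therefore equivalent to observing the points after a uniformly random orthogonal map.

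Symmetries of the triangle only permute the clusters, so the unknown is an angle $\phi$ modulo $120^\circ$. Its posterior law is uniform on the set $\Phi$ of angles at which the rotated triangle contains all the points. Each $\phi\in\Phi$ determines a partition. The optimal success probability is the expectation of the largest posterior mass of a partition.

Measure $\phi$ from the true angle. A rotation by $\phi$ radians uncovers a fraction $\lambda|\phi|+O(\phi^2)$ of the triangle, where $\lambda=\sqrt3/2$. The cluster boundaries form a concentric triangle of half the side length, which points can cross in either direction. A fraction $\lambda|\phi|/2+O(\phi^2)$ therefore changes label. In a window $|\phi|\le K/n$, a given point takes part in two such events with probability $O(n^{-2})$. After multiplication by $n$, the angles of exits and of label changes thus converge to independent Poisson processes of rates $\lambda$ and $\lambda/2$.

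A point that exits at an angle $O(1/n)$, more than $1/4$ from the midpoint of a side, stays outside until the rotation reaches $60^\circ$. Such exits occur within $O_P(1/n)$ in both directions. With probability tending to 1, $\Phi$ is therefore the interval between the first exits on either side of $0$, and the label changes cut it into pieces with distinct partitions.

In the limit, the number $N$ of cuts is a sum of two independent geometric variables:
$$\Pr(N=l)=(l+1)(2/3)^2\,3^{-l}.$$
Given $N=l$, the piece containing $0$ is equally likely to be any of the $l+1$ pieces. Given that piece, the relative lengths are Dirichlet with parameter 2 for it and 1 for the others. This mixture is the uniform Dirichlet law, whose largest coordinate has mean $H_{l+1}/(l+1)$, where $H_l$ denotes the $l$th harmonic number. The optimal probability converges to
$$\frac49\sum_{l\ge0}H_{l+1}3^{-l}=2\log\frac32.\qquad∎$$

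## 5 Conclusions

We have determined when the clusters of the NFM and of the weighted MMSB can be recovered exactly, how much corruption exact recovery tolerates, and how many errors are unavoidable otherwise. A single Dirichlet parameter decides all three, and `facet-LP` attains the optimal rates without knowing the number of clusters. Our results hold for fixed $k$ and $\alpha$, and the algorithm is given a bound on the number of adversarial nodes. We leave open the optimal dependence on $k$ and the cost of not knowing this bound.
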